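\documentclass[a4paper, 11pt]{article}

\title{On tolerating click-fraud to preserve pro-rata revenue sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\oX}{\overline{X}}

\begin{document}

\maketitle

\begin{abstract}
Rules that make click-fraud unprofitable move streaming royalties away from pro-rata. This paper shows that tolerating a little fraud can avoid almost all of this distortion. In the model, streams per user are bounded and each owner secretly controls at most $k$ artists. For a large platform that is unsure which listeners will subscribe, we characterize when some fraud-proof rule approximates pro-rata, and when some rule approximates it in every equilibrium, whatever the owners know. Both conditions ask that the average profit from copying a listener vanish. The first takes the worst ownership structure listener by listener, whereas the second takes one structure for all listeners. Under the second condition an explicit rule succeeds, by capping what a listener pays to artists with overlapping audiences. In a random model with Zipf popularity, we compute the exact asymptotic loss of the best fraud-proof rule. With sufficiently heavy listeners, this loss can approach the share $1-1/k$ of the royalty pool, while our rule loses an arbitrarily small share in every equilibrium, spending on fraud included.
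\end{abstract}

\newpage

\section{Introduction}

A music streaming platform pools part of its subscription revenue and divides it among artists. Pro-rata pays the same amount for every stream. User-centric divides each subscription among the artists that the subscriber played. Under pro-rata a heavy listener directs more money than her subscription costs, so an artist may profit by buying fake heavy listeners. This is one of the main arguments for abandoning the rule \citep{dimont2018}.

The axiomatic literature responds by requiring that manipulation never pay \citep{bergantinos2025, ghosh2025}. In particular, \citet{ghosh2025} call a rule fraud-proof if no set of artists can profit from fake users. Their rule ScaledUserProp meets this requirement by capping the weight of every listener. \citet{yu2026} instead studies fraud as a game. On a large platform, pro-rata deters fraud roughly when a fake user cannot exceed $(1+\xi)$ times the average number of streams, where $\xi$ is the fraud premium. Above this threshold fraud is bounded, which leads \citet{yu2026} to suggest that the axioms demand too much. The bound, however, still allows a fixed share of the pool to be wasted, and the remedy offered is again to move toward user-centric until fraud disappears.

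This leaves a basic question open. When the fraud technology is strong, can a rule that tolerates some fraud keep artists closer to their true pro-rata royalties than every fraud-proof rule? We show that it can, and by a wide margin. The main addition to the game of \citet{yu2026} is that an owner may control up to $k$ artists, and the platform does not know which. We measure the loss of a rule by the royalties that artists forgo relative to fraud-free pro-rata, plus all spending on fraud.

The first two results concern large platforms, on which streams per user are bounded and no artist has a sizeable streamshare. The platform knows its potential listeners but not which half of them subscribes. Let $e_j(\cO)$ be the largest profit that an owner in the ownership structure $\cO$ makes from a copy of listener $j$ at the pro-rata rate. Some fraud-proof rule has a negligible loss if and only if
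\[
 \sum_j \max_{\cO} e_j(\cO)
\]
is negligible relative to the pool (Theorem \ref{thm:proof}). Some rule has a negligible loss in every equilibrium, for all ownership and information structures, if and only if
\[
 \max_{\cO} \sum_j e_j(\cO)
\]
is negligible (Theorem \ref{thm:eq}). Both statements range over all rules that divide the pool as a function of the streaming data. When $k$ is at least the number of artists a listener plays, the first condition says that real listeners essentially never exceed the threshold of \citet{yu2026}. The second condition admits many listeners far above it, provided that they spread their streams over varied sets of artists.

The second result is achieved by an explicit \textit{overlap rule}. It caps what a listener pays to one artist, and extends the cap over several artists only to the extent that their audiences overlap. The first few fake users of an owner may be profitable. As he buys more, he creates the overlap that makes them unprofitable. With suitable parameters, fake users are an arbitrarily small fraction of real users in every equilibrium of every market, however strong the technology (Theorem \ref{thm:fraud}).

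We then measure the gap in a random model with Zipf popularity and many listeners per artist. There we find the exact asymptotic loss of the best fraud-proof rule (Theorem \ref{thm:zipf}). A version of ScaledUserProp attains it, and is therefore asymptotically optimal among all fraud-proof rules. Yet with sufficiently heavy listeners this loss can approach the share $1-1/k$ of the pool, while the loss of the overlap rule is arbitrarily small. Owners of just two artists can thus make fraud-proofness cost almost half of the pool. The gap persists with unlimited artist names, if the market is dense and no owner can buy more than a small fraction of all accounts.

The paper contributes to the comparison of revenue sharing rules, in which \citet{alaei2022} and \citet{lei2023} give reasons based on participation and quality to value pro-rata. We take pro-rata as the target. The closest impossibility result is Proposition 4.1 of \citet{ghosh2025}: under a fraud-proof rule, the ratio between two artists' payments per stream is unbounded in the worst case. Our lower bounds concern the aggregate loss on a given platform. Our sums of copying profits are related to their ``potentially suspicious profit,'' for which they also consider sets of at most $k$ artists. That a designer may gain from allowing falsification is known in other settings \citep{lacker1989, perez2022}. The reason here is hidden common ownership, since our two conditions coincide when $k=1$.

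Two ideas are borrowed from other fields. The lower bounds for fraud-proof rules adapt the fingerprinting, or score attack, method of differential privacy \citep{dwork2015, bun2018, cai2023}. The overlap rule builds on the proposal of \citet{buterin2019} to discount pairs of donors in quadratic funding according to how often they give together. It is also close in spirit to detecting fraud through dense subgraphs \citep{hooi2016}.

Section \ref{sec:model} sets up the model. Section \ref{sec:case1} studies fraud-proof rules, and Section \ref{sec:case2} studies rules that tolerate fraud. Section \ref{sec:comparison} compares their losses. Section \ref{sec:discussion} discusses other assumptions, and Section \ref{sec:conclusion} concludes. Proofs are in Appendix \ref{apx:proofs}.

\section{Model}\label{sec:model}

There is a finite set $N$ of artists. Every user pays a fee of 1, of which $\beta\in(0,1)$ enters the royalty pool. A user $j$ is described by her stream counts $w_{ij}\in\{0,1,2,\dots\}$ for $i\in N$. Her total $\lambda_j=\sum_i w_{ij}$ satisfies $1\le\lambda_j\le\lambda_0$, and $\pi_{ij}=w_{ij}/\lambda_j$. For $C\subseteq N$, write $w_j(C)$ and $\pi_j(C)$ for the sums over $i\in C$.

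A \textit{market} $P$ is a finite multiset of users. A \textit{rule} assigns to each market payments $R(P)\in\mathbb{R}_+^N$ that add up to $\beta|P|$, and we write $R_C=\sum_{i\in C}R_i$. No other property is assumed, so a rule may include any detection method based on the streaming data. Let $\overline{\lambda}$ be the average of $\lambda_j$ in $P$, and let $r=r(P)=\beta/\overline{\lambda}\le\beta$, with $r=0$ for the empty market. Pro-rata pays
\[
 R_i^{pr}(P)=r\sum_{j\in P}w_{ij}.
\]

An \textit{ownership structure} $\cO$ is a partition of $N$ into \textit{catalogues} of at most $k$ artists. Each catalogue $C$ has one owner, who buys a finite multiset $B_C$ of fake users at the unit cost $\delta\ge1$. A fake user may play any artists, including those of other owners, up to $\lambda_0$ times in total. The fraud technology $\lambda_0$ is thus strong enough to copy any real user. With $B=\sum_{C\in\cO}B_C$, the payoff of owner $C$ is
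\[
 R_C(P+B)-\delta|B_C|.
\]
In \citet{yu2026}, $k=1$, fraud is divisible, and a fake user plays only the cheating artist. As there, the fraud premium is $\xi=(\delta-\beta)/\beta$.

The real market $P$ may be random, with $\E|P|<\infty$. Each owner observes a signal, and all owners then choose simultaneously. An \textit{equilibrium} is a Bayesian Nash equilibrium in mixed strategies with $\E|B|<\infty$. Public information is the case in which every owner observes $P$.

\begin{lemma}\label{lem:exist}
Under every rule, an equilibrium exists if information is public, or if the market and the signals take finitely many values.
\end{lemma}

The \textit{loss} of an outcome is
\[
 L=\sum_{i\in N}\big(R_i^{pr}(P)-R_i(P+B)\big)^+ +\delta|B|,
\]
where $x^+=\max\{x,0\}$. It counts the royalties that artists fail to receive and the whole cost of fraud. Write $L_0(P)$ for the loss when $B$ is empty.

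\begin{definition}
A rule is \emph{fraud-proof} if $R_C(P+B)-R_C(P)\le\delta|B|$ for all markets $P$ and $B$ and all $C\subseteq N$ with $|C|\le k$.
\end{definition}

Equivalently, honesty is an equilibrium under public information for every market and every ownership structure. The axiom of \citet{ghosh2025} corresponds to $\delta=1$ and $k=|N|$, so any rule that satisfies it is fraud-proof for every $k$.

A platform that knew its real market could simply ignore additional users. We therefore leave it some uncertainty. Fix $\beta,\delta,\lambda_0$ and $k$. A \textit{large platform} is a sequence of artist sets and markets $P$, called \textit{populations}, along which the largest streamshare $d_{\max}$ of an artist tends to zero. We suppress the index of the sequence and write $m=|P|$. Note that $m\to\infty$, since $d_{\max}\ge1/(\lambda_0m)$. A \textit{sample} is a sequence of random submarkets $\tP\subseteq P$ whose shares of the users and of the streams of $P$ both converge to $1/2$ in probability. The sample serves as the real market. The platform thus knows its potential listeners, and approximately the number of subscribers and their average usage, but not who subscribes.

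\begin{definition}
On a large platform, pro-rata is
\begin{enumerate}[label=(\alph*)]
\item \emph{attainable without fraud} if, for every $\eta>0$, some sequence of fraud-proof rules has $\limsup\E L_0(\tP)/m\le\eta$ for every sample;
\item \emph{attainable in equilibrium} if, for every $\eta>0$, some sequence of rules has $\limsup\E L/m\le\eta$ for every sample and every sequence of ownership structures, signals and equilibria.
\end{enumerate}
\end{definition}

Finally, let $e_j(\cO)=\max_{C\in\cO}(rw_j(C)-\delta)^+$ be the best profit from a copy of user $j$ at the rate $r$. Define
\[
 \oX(P)=\sum_{j\in P}\max_{\cO}e_j(\cO),\qquad X(P)=\max_{\cO}\sum_{j\in P}e_j(\cO).
\]
Clearly $X\le\oX$, with equality when $k=1$. To see how they differ, let $k=2$ and take one heavy user for each pair among $n$ artists. She splits her streams equally within the pair and is worth $r\lambda_j=v\in(\delta,2\delta]$. All other users are worth less than $\delta$. Any pair could be a catalogue, so $\oX=\binom n2(v-\delta)$. Only disjoint pairs can be catalogues at the same time, so $X=\lfloor n/2\rfloor(v-\delta)$.

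\section{Case 1: Fraud is ruled out}\label{sec:case1}

Fraud can be ruled out by limiting what one user pays to any $k$ artists. Let $\rho_j=\max_{|C|\le k}\pi_j(C)$, so that $\oX=\sum_j(r\lambda_j\rho_j-\delta)^+$. The \textit{capped rule} pays
\[
 R_i^{cap}(P)=\sum_{j\in P}\pi_{ij}\min\{\gamma\lambda_j,\ \delta/\rho_j\},
\]
where $\gamma$ makes the payments add up to $\beta|P|$. For nonempty $P$, the total is continuous, concave and nondecreasing in $\gamma$. It is at most $\gamma\sum_j\lambda_j$, and it eventually exceeds $\beta|P|$. Hence $\gamma$ is unique and $\gamma\ge r$. For $\delta=1$ and $k=|N|$, this is the rule ScaledUserProp of \citet{ghosh2025}, who show that it is fraud-proof.

\begin{proposition}\label{prop:cap}
The capped rule is fraud-proof, and its loss satisfies
\[
 L_0(P)\le\sum_{j\in P}(r\lambda_j-\delta/\rho_j)^+\le\lambda_0\oX(P).
\]
\end{proposition}

The cap treats every heavy listener as a suspect. One might hope to do better by looking at the whole market, because in the example above no pair of artists has more than one heavy listener in common. The first theorem shows that no such refinement recovers pro-rata.

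\begin{theorem}\label{thm:proof}
On a large platform, pro-rata is attainable without fraud if and only if $\oX(P)/m\to0$. Moreover, every large platform has a sample on which every fraud-proof rule satisfies
\[
 \E L_0(\tP)\ge\frac{\oX(P)^2}{80k^2\beta m}-o(m).
\]
\end{theorem}

The intuition is as follows. A rule that tracks the popularity of an artist must respond, on average, to each of her listeners as pro-rata does. It must do so for all artists at once. Adding these responses over the $k$ favorites of a heavy listener gives more than $\delta$. An owner of exactly those artists would gain from one copy of her, and fraud-proofness has to guard against this owner however unlikely he is.

If no user plays more than $k$ artists, then $\rho_j=1$ and the condition has a familiar form.

\begin{corollary}
On a large platform where no user plays more than $k$ artists, pro-rata is attainable without fraud if and only if
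\[
 \frac1m\sum_{j\in P}\Big(\frac{\lambda_j}{\overline{\lambda}}-(1+\xi)\Big)^+\to0.
\]
\end{corollary}

The level $(1+\xi)\overline{\lambda}$ is the large-platform limit of the weak-technology threshold in Theorem 1 of \citet{yu2026}. That threshold was derived for pro-rata, but it also marks where all fraud-proof rules cease to approximate pro-rata.

\section{Case 2: Fraud is tolerated}\label{sec:case2}

We now let the data indicate which artists should share a cap. In the observed market, define the \textit{audience} of artist $i$, the \textit{common audience} of artists $i$ and $h$, and their \textit{overlap} by
\[
 u_i=\sum_j\pi_{ij},\qquad c_{ih}=\sum_j\pi_{ij}\pi_{hj},\qquad o_{ih}=\frac{c_{ih}}{u_i+u_h},
\]
with $o_{ih}=0$ if $c_{ih}=0$. Note that $\sum_hc_{ih}=u_i$, and that $\sum_iu_i$ is the number of users. Write $u_C=\sum_{i\in C}u_i$.

Fix parameters $\kappa\in(\beta,\delta)$, $\Gamma\ge\delta$ and $\eps\in(0,1)$. The \textit{affinities} are $a_{ii}=1$ and, for $h\ne i$,
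\[
 a_{ih}=\begin{cases}
 0&\text{if }o_{ih}\le\eps^2,\\
 \ln(o_{ih}/\eps^2)/\ln(1/\eps)&\text{if }\eps^2<o_{ih}<\eps,\\
 1&\text{if }o_{ih}\ge\eps.
 \end{cases}
\]
The share of user $j$'s streams that goes to $i$ and to artists who appear to belong with $i$ is
\[
 \ell_{ij}=\max_{C\ni i,\ |C|\le k}\ \sum_{h\in C}a_{ih}\pi_{hj}\ \in[\pi_{ij},\rho_j].
\]
It is computed by adding to $\pi_{ij}$ the $k-1$ largest other terms. The \textit{overlap rule} pays
\begin{equation}\label{eq:rule}
 R_i^{ov}=\sum_{j:\,\pi_{ij}>0}\pi_{ij}\min\{\gamma\lambda_j,\ \Gamma,\ \kappa/\ell_{ij}\},
\end{equation}
where $\gamma$ balances the budget. As for the capped rule, $\gamma$ is unique and at least the pro-rata rate of the observed market.

The cap $\kappa$ is below the cost of a fake user, and $\Gamma$ is a ceiling on the weight of any user. The rule coincides with pro-rata at any market where no overlap between distinct artists exceeds $\eps^2$, and where $rw_{ij}\le\kappa$ and $r\lambda_j\le\Gamma$ for all $i$ and $j$. To describe its incentives, let
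\[
 \Lambda=\frac{\Gamma^2}{\kappa},\qquad \tau=\frac{3\Lambda}{\ln(1/\eps)},\qquad \zeta=2\Lambda(k-1)\eps.
\]
Both $\tau$ and $\zeta$ tend to zero with $\eps$.

\begin{lemma}\label{lem:gain}
For all markets $Q$ and $B$, the overlap rule satisfies:
\begin{enumerate}[label=(\alph*)]
\item $R^{ov}_C(Q+B)-R^{ov}_C(Q)\le(\Gamma+\tau)|B|$ for every $C\subseteq N$;
\item $R^{ov}_C(Q+B)-R^{ov}_C(Q)\le(\kappa+\tau)|B|+\zeta\,u_C(Q+B)$ whenever $|C|\le k$.
\end{enumerate}
\end{lemma}

For small $\eps$, part (b) says that fake users return less than they cost, apart from an allowance that is a small fraction of the owner's audience. The term $\tau$ covers indirect manipulation. An owner might dilute the overlaps of his own artists, or create overlaps among rivals so that their royalties are capped and redistributed. The logarithmic scale of the affinities makes the return on both small.

\begin{theorem}\label{thm:fraud}
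Suppose that $\kappa+\tau+\zeta<\delta$, and let $\theta=\zeta/(\delta-\kappa-\tau-\zeta)$. For every distribution of the real market, every ownership structure and all signals, every equilibrium under the overlap rule satisfies
\[
 \E|B|\le\theta\,\E|P|\qquad\text{and}\qquad \E L\le\E L_0(P)+(\Gamma+\tau+\delta)\,\theta\,\E|P|.
\]
\end{theorem}

The bound $\theta$ does not depend on the technology $\lambda_0$ or on the number of artists, and it tends to zero with $\eps$. By comparison, the ratio of fake to real streams under pro-rata can approach $(\lambda_0-\overline{\lambda})/(\xi\overline{\lambda})-1$ \citep{yu2026}.

It remains to bound the distortion at the real market. Each artist has a positive affinity with only a bounded number of others. The capped payments can therefore be traced to a bounded number of ownership structures, which brings in $X$ in place of $\oX$.

\begin{proposition}\label{prop:loss}
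For every $\eta>0$ there is an overlap rule, with parameters that depend only on $\beta,\delta,\lambda_0,k$ and $\eta$, under which every equilibrium satisfies
\[
 \E L\le\eta\,\E|P|+\lambda_0\lceil\eps^{-2}\rceil^{k+1}\,\E X(P).
\]
\end{proposition}

The next theorem shows that overlap rules attain pro-rata whenever any rule does.

\begin{theorem}\label{thm:eq}
On a large platform, pro-rata is attainable in equilibrium if and only if $X(P)/m\to0$. In that case it is attained by the overlap rules of Proposition \ref{prop:loss}. Moreover, every large platform has a sample, ownership structures and private signals such that, under every rule, equilibria exist and all of them satisfy
\[
 \E L\ge X(P)/4-o(m).
\]
\end{theorem}

The only obstacle is therefore a sizeable mass of real listeners who are each worth appreciably more than $\delta$ to one catalogue in a fixed partition. Such fan clubs cannot be told apart from purchased ones.

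\section{Loss comparison}\label{sec:comparison}

We now compute what fraud-proofness costs in a random market. The bound holds on average, and the platform may know the distribution.

A \textit{Zipf platform} has a fixed finite set of genres. Genre $t$ has its own set $N_t$ of $n$ artists and an expected share $f_t>0$ of the listeners, with $\sum_tf_t=1$. Each of its listeners splits $\lambda^t\le\lambda_0$ streams equally over a playlist of $s_t$ artists in $N_t$, where $s_t$ divides $\lambda^t$. The popularities $z_i$ of the artists are independent, with density proportional to $z^{-2}$ on $[1,n]$. Thus popularity is roughly inversely proportional to rank. Given $z$, the numbers of users with the various playlists are independent Poisson variables. The mean for a playlist $S\subseteq N_t$ is
\[
 \mu_S=mf_t\binom{n}{s_t}^{-1}\prod_{i\in S}\frac{z_i}{\E z_i}.
\]
Here $m$ is the expected number of users. We let $n\to\infty$ and $m/n\to\infty$. The pro-rata rate converges to $r^*=\beta/\sum_tf_t\lambda^t$. Define
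\[
 D_k=\sum_tf_t\Big(r^*\lambda^t-\delta\max\{1,s_t/k\}\Big)^+.
\]

\begin{theorem}\label{thm:zipf}
Consider a Zipf platform with catalogues of at most $k$ artists.
\begin{enumerate}[label=(\alph*)]
\item The infimum of $\E L_0/m$ over all fraud-proof rules converges to $D_k$. The capped rule attains this limit.
\item For every $\eta>0$, the overlap rule of Proposition \ref{prop:loss} has $\limsup\E L/m\le D_1+\eta$ for every sequence of ownership structures, signals and equilibria.
\end{enumerate}
\end{theorem}

By tolerating a little fraud, the platform does essentially as well as the best fraud-proof rule would do if every artist were separately owned. The exact constant in (a) comes from a property of Zipf's law: the average payment to popular artists is asymptotically bounded by the marginal payments generated by their listeners, and fraud-proofness bounds the latter.

For example, let $\beta=0.7$, $\delta=1$ and $k=5$. Suppose that a tenth of the users play 3{,}000 streams and the others play 200, all with playlists of five artists. A heavy user is worth $4.375$ in total and $0.875$ to each of her artists. Then $D_1=0$ and $D_5=0.3375$. In the limit every fraud-proof rule misallocates at least 48\% of the pool, while overlap rules lose as little as desired.

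\begin{corollary}\label{coro:gap}
Let $k\ge2$ and $\eta>0$. If $\lambda_0$ is large enough, there is a Zipf platform with two genres on which, asymptotically, every fraud-proof rule loses at least the share $1-1/k-\eta$ of the expected pool, and some overlap rule loses at most the share $\eta$ in every equilibrium.
\end{corollary}

\section{Discussion on alternative assumptions}\label{sec:discussion}

\subsection{Unlimited artist names}

A fraudster may upload music under many names, so a bound on catalogues may be unrealistic. Some limit on owners is needed, since an owner with unlimited names and accounts could copy an entire genre. We can limit accounts instead of names.

Define the \textit{lift} of two artists in a market $Q$ as $|Q|c_{ih}/(u_iu_h)$, or zero if $c_{ih}=0$. It compares their common audience with what independent listening would produce. The \textit{lift rule} is rule \eqref{eq:rule} with $k=|N|$ and with $o_{ih}$ replaced by $\eps^3$ times the lift. Affinity is then zero for lifts up to $\eps^{-1}$ and one for lifts of at least $\eps^{-2}$.

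\begin{proposition}\label{prop:lift}
Suppose that catalogues have any size, but no owner can buy more than $\sigma\E|P|$ fake users.
\begin{enumerate}[label=(\alph*)]
\item Theorem \ref{thm:fraud} holds for the lift rule, with $\tau=4\Lambda/\ln(1/\eps)$ and $\zeta=\sqrt{\Lambda\Gamma\sigma}/\eps$.
\item Consider a Zipf platform with $m\ge n^3$. For every $\eta>0$ there are $\sigma>0$ and a lift rule such that $\limsup\E L/m\le D_1+\eta$ along all equilibria. In contrast, all rules under which no set of artists ever profits from one fake user satisfy $\liminf\E L_0/m\ge\sum_tf_t(r^*\lambda^t-\delta)^+$.
\end{enumerate}
\end{proposition}

The limit applies to each owner separately, so the owners together may still be able to flood the platform. With long playlists and sufficiently heavy listeners, the gap in (b) can approach the whole pool.

\subsection{Scope of the results}

The comparisons are asymptotic. Theorem \ref{thm:fraud} holds for every finite market, but its condition requires $\eps$ to be exponentially small in $\Lambda/(\delta-\kappa)$, so it does not calibrate a rule for an actual platform. The lower bound in Theorem \ref{thm:eq} uses private signals, and we do not claim it under public information alone. All lower bounds concern rules that see only streams, and they leave open what audits or verified ownership records could add. Finally, fraud here means fake accounts. Bribed or stolen accounts are outside the model.

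\section{Concluding remarks}\label{sec:conclusion}

Requiring that fraud never pay is a substantive restriction once ownership is hidden. A fraud-proof rule must guard against all possible catalogues at the same time. A rule judged by its equilibria needs only to keep the total damage small under each ownership structure. For large platforms we have characterized when each approach preserves pro-rata. On Zipf platforms with heavy listeners, the difference can approach the share $1-1/k$ of the royalty pool. This gives a precise form to the suggestion of \citet{yu2026} that the axioms ask too much, and it extends the defense of pro-rata to strong fraud technologies wherever heavy listeners have sufficiently varied tastes.

\begin{thebibliography}{99}

\bibitem[Alaei et~al.(2022)]{alaei2022}
Alaei, S., A. Makhdoumi, A. Malekian, and S. Peke\v{c} (2022): ``Revenue-sharing allocation strategies for two-sided media platforms: Pro-rata vs. user-centric,'' \textit{Management Science}, 68, 8699--8721.

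\bibitem[Berganti\~nos and Moreno-Ternero(2025)]{bergantinos2025}
Berganti\~nos, G. and J. D. Moreno-Ternero (2025): ``Revenue sharing at music streaming platforms,'' \textit{Management Science}, 71, 8319--8335.

\bibitem[Bun et~al.(2018)]{bun2018}
Bun, M., J. Ullman, and S. Vadhan (2018): ``Fingerprinting codes and the price of approximate differential privacy,'' \textit{SIAM Journal on Computing}, 47, 1888--1938.

\bibitem[Buterin(2019)]{buterin2019}
Buterin, V. (2019): ``Pairwise coordination subsidies: A new quadratic funding design,'' Ethereum Research forum, topic 5553.

\bibitem[Cai et~al.(2023)]{cai2023}
Cai, T. T., Y. Wang, and L. Zhang (2023): ``Score attack: A lower bound technique for optimal differentially private learning,'' arXiv:2303.07152.

\bibitem[Dimont(2018)]{dimont2018}
Dimont, J. (2018): ``Royalty inequity: Why music streaming services should switch to a per-subscriber model,'' \textit{Hastings Law Journal}, 69, 675.

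\bibitem[Dwork et~al.(2015)]{dwork2015}
Dwork, C., A. Smith, T. Steinke, J. Ullman, and S. Vadhan (2015): ``Robust traceability from trace amounts,'' in \textit{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Ghosh et~al.(2025)]{ghosh2025}
Ghosh, A., T. Y. Neoh, N. Teh, and G. Tyrovolas (2025): ``Fraud-proof revenue division on subscription platforms,'' in \textit{International Conference on Machine Learning}, arXiv:2511.04465.

\bibitem[Hooi et~al.(2016)]{hooi2016}
Hooi, B., H. A. Song, A. Beutel, N. Shah, K. Shin, and C. Faloutsos (2016): ``FRAUDAR: Bounding graph fraud in the face of camouflage,'' in \textit{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}.

\bibitem[Lacker and Weinberg(1989)]{lacker1989}
Lacker, J. M. and J. A. Weinberg (1989): ``Optimal contracts under costly state falsification,'' \textit{Journal of Political Economy}, 97, 1345--1363.

\bibitem[Lei(2023)]{lei2023}
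Lei, X. (2023): ``Pro-rata vs user-centric in the music streaming industry,'' \textit{Economics Letters}, 226, 111111.

\bibitem[Perez-Richet and Skreta(2022)]{perez2022}
Perez-Richet, E. and V. Skreta (2022): ``Test design under falsification,'' \textit{Econometrica}, 90, 1109--1142.

\bibitem[Yu(2026)]{yu2026}
Yu, H. (2026): ``On click-fraud under pro-rata revenue sharing rule,'' arXiv:2601.09573.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{apx:proofs}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and sums over pairs of artists are over ordered pairs. Terms of the form $\pi_{ij}(\cdots)$ are zero when $\pi_{ij}=0$.

\subsection{Proof of Lemma \ref{lem:exist}}

Under public information each realized market can be treated separately, so it suffices to consider the finite case. Allow each owner at most $T$ fake users. The restricted game is finite and has an equilibrium. Honesty gives a nonnegative payoff, so summing equilibrium payoffs yields $(\delta-\beta)\E|B|\le\beta\E|P|$.

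Let $p$ be the smallest positive probability of a signal of any owner. Conditional on any such signal, the expectation of $|P|+|B|$ is at most $A=\delta\E|P|/((\delta-\beta)p)$, which does not depend on $T$. Buying $b$ fake users therefore yields at most $\beta A-(\delta-\beta)b$. For large $T$, this is negative for all $b>T$. Hence the equilibrium remains one without the restriction. \qed

\subsection{Proof of Proposition \ref{prop:cap}}

Let $\gamma$ and $\gamma'$ be the rates at $P$ and $P+B$, with $\gamma=0$ if $P$ is empty. Let $|C|\le k$. If $\gamma'\le\gamma$, no user in $P$ pays more to $C$ than before, and each $j\in B$ pays it at most $\pi_j(C)\delta/\rho_j\le\delta$. If $\gamma'>\gamma$, no artist outside $C$ receives less than before, so $C$ gains at most the increase $\beta|B|$ in the pool. Thus the rule is fraud-proof.

Since $\gamma\ge r$, we have $R_i^{pr}-R_i^{cap}\le\sum_j\pi_{ij}(r\lambda_j-\delta/\rho_j)^+$. Summing over $i$ gives the first bound. The second follows from $\rho_j\ge1/\lambda_0$. \qed

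\subsection{Proof of Theorem \ref{thm:proof}}\label{apx:thm1}

Step 1 (Samples): Let $r=r(P)$ be the rate of the population. For a sample $\tP$, define
\[
 Y_i=r\sum_{j\in\tP}w_{ij},\qquad W=|r(\tP)-r|\sum_{j\in\tP}\lambda_j=\Big|\beta|\tP|-r\sum_{j\in\tP}\lambda_j\Big|.
\]
We have $W\le\beta m$ and $W/m\to0$ in probability, so $\E W=o(m)$. Changing the rate changes $e_j(\cO)$ by at most $|r(\tP)-r|\lambda_j$. Hence
\begin{equation}\label{eq:sampleX}
 \oX(\tP)\le\oX(P)+W,\qquad X(\tP)\le X(P)+W.
\end{equation}
Also $\|R^{pr}(\tP)-Y\|=W$. For any rule, budget balance gives
\[
 \|R(\tP+B)-R^{pr}(\tP)\|=2\sum_i\big(R_i^{pr}(\tP)-R_i(\tP+B)\big)^++\beta|B|.
\]
Since $\beta<\delta$, it follows that
\begin{equation}\label{eq:sampleL}
 \E\|R(\tP+B)-Y\|+\delta\E|B|\le2\E L+o(m).
\end{equation}
Sufficiency follows from \eqref{eq:sampleX} and Proposition \ref{prop:cap}. Necessity follows from the lower bound, which we now prove.

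Step 2 (The sample): For each user with $r\lambda_j\rho_j>\delta$, choose a set $C_j$ of at most $k$ artists, all played by $j$, with $\pi_j(C_j)=\rho_j$. For the other users let $C_j$ be empty. Put $J_i=\{j:i\in C_j\}$.

Draw independent variables $z_i\in[0,1]$ with density $\nu(z)=30z^2(1-z)^2$. This density has mean $1/2$, vanishes at both endpoints, and satisfies
\[
 \int_0^1\frac{\nu'(z)^2}{\nu(z)}\,dz=120\int_0^1(1-2z)^2\,dz=40.
\]
Given $z$, include each user $j$ in $\tP$ independently with probability
\[
 q_j=\frac12+\frac1k\sum_{i\in C_j}\Big(z_i-\frac12\Big)\in[0,1].
\]
The numbers of users and of streams in $\tP$ have means equal to half of those in $P$. Their variances are at most $\lambda_0^2(m+\sum_i|J_i|^2)$. This is $o(m^2)$, because $|J_i|\le d_{\max}\lambda_0m$ and $\sum_i|J_i|\le km$. So $\tP$ is a sample.

Step 3 (Marginal responses): Let $R$ be fraud-proof. For a function $F$ of the market, write $\Delta_jF=F(\tP\cup\{j\})-F(\tP\setminus\{j\})$. Applying fraud-proofness to the artists in $C_j$ whose payments rise gives
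\[
 \sum_{i\in C_j}(\Delta_jR_i)^+\le\delta.
\]
Truncate the payments at the constants $R_i^{pr}(P)$, by setting $\widehat R_i(\cdot)=\min\{R_i(\cdot),R_i^{pr}(P)\}$. Then $\Delta_j\widehat R_i\le(\Delta_jR_i)^+$.

The function $\varphi_i(z)=\E[Y_i-\widehat R_i(\tP)\mid z]$ is multilinear in the probabilities $q_j$, so
\[
 \frac{\partial\varphi_i}{\partial z_i}=\frac1k\sum_{j\in J_i}\Big(rw_{ij}-\E[\Delta_j\widehat R_i\mid z]\Big).
\]
Summing over artists and exchanging the order of summation,
\begin{equation}\label{eq:div}
 \sum_i\frac{\partial\varphi_i}{\partial z_i}\ge\frac1k\sum_{j:\,C_j\ne\emptyset}\big(rw_j(C_j)-\delta\big)=\frac{\oX(P)}k.
\end{equation}

Step 4 (Integration by parts): Both $Y_i$ and $\widehat R_i$ lie in $[0,R_i^{pr}(P)]$, and $|Y_i-\widehat R_i|\le|Y_i-R_i|$. Hence $\E\varphi_i^2\le R_i^{pr}(P)\,\E|Y_i-R_i(\tP)|$. Integration by parts and the Cauchy--Schwarz inequality give
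\[
 \E\frac{\partial\varphi_i}{\partial z_i}=-\E\Big[\varphi_i(z)\frac{\nu'(z_i)}{\nu(z_i)}\Big]\le\sqrt{40\,R_i^{pr}(P)\,\E|Y_i-R_i(\tP)|}.
\]
Sum over $i$, apply Cauchy--Schwarz again, and use \eqref{eq:div}. This yields
\[
 \frac{\oX(P)}k\le\sqrt{40\beta m\,\E\|R(\tP)-Y\|}.
\]
Together with \eqref{eq:sampleL} for empty $B$, this is the stated bound. \qed

\subsection{Proof of Lemma \ref{lem:gain}}\label{apx:gain}

Let $b=|B|$. If $Q$ is empty, any set gains at most $\beta b$, so assume that it is not. Unprimed quantities refer to $Q$ and primed ones to $Q+B$. Let $y_{ij}(\gamma,a)$ be the term of user $j$ in \eqref{eq:rule}, computed with the rate $\gamma$ and the affinities $a$.

Step 1 (Affinities move slowly): Affinity is a Lipschitz function of $\ln o_{ih}$ with constant $1/\ln(1/\eps)$. Audiences and common audiences can only grow. So for $i\ne h$ with $c_{ih}>0$,
\[
 \ln(1/\eps)\,|a'_{ih}-a_{ih}|\le\ln\frac{c'_{ih}}{c_{ih}}+\ln\frac{u'_i+u'_h}{u_i+u_h}
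 \le\frac{c'_{ih}-c_{ih}}{c_{ih}}+\frac{u'_i-u_i}{u_i}+\frac{u'_h-u_h}{u_h}.
\]
Multiply by $c_{ih}$ and sum. We have $\sum_hc_{ih}=u_i$ and $\sum_{i,h}(c'_{ih}-c_{ih})=\sum_i(u'_i-u_i)=b$. Each of the three terms therefore contributes at most $b$, and
\begin{equation}\label{eq:slow}
 \sum_{i,h}c_{ih}|a'_{ih}-a_{ih}|\le\frac{3b}{\ln(1/\eps)}.
\end{equation}

Step 2 (Existing users): For $0<g\le\Gamma$, the function $\ell\mapsto\min\{g,\kappa/\ell\}$ is Lipschitz with constant $g^2/\kappa\le\Lambda$. Also $|\ell'_{ij}-\ell_{ij}|\le\sum_h|a'_{ih}-a_{ih}|\pi_{hj}$. By \eqref{eq:slow},
\begin{equation}\label{eq:old}
 \sum_{j\in Q}\sum_i\big|y_{ij}(\gamma',a')-y_{ij}(\gamma',a)\big|\le\Lambda\sum_{i,h}c_{ih}|a'_{ih}-a_{ih}|\le\tau b.
\end{equation}

Step 3 (The rate): Let $F=\sum_{j\in B}\sum_{i\in C}y_{ij}(\gamma',a')$ be what the new users pay to $C$. If $\gamma'\le\gamma$, then $y_{ij}(\gamma',a)\le y_{ij}(\gamma,a)$, so by \eqref{eq:old} the set $C$ gains at most $F+\tau b$. If $\gamma'>\gamma$, then by \eqref{eq:old} the artists outside $C$ lose at most $\tau b$ in total, so $C$ gains at most $\beta b+\tau b$. In both cases
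\begin{equation}\label{eq:gain}
 R^{ov}_C(Q+B)-R^{ov}_C(Q)\le\tau b+\max\{F,\beta b\}.
\end{equation}
Since $F\le\Gamma b$, part (a) follows.

Step 4 (New users): Let $|C|\le k$ and $j\in B$. If $\pi_j(C)\le\kappa/\Gamma$, then $j$ pays at most $\kappa$ to $C$. Otherwise, take $i\in C$ with $\pi_{ij}>0$ and put
\[
 t_i=\min\{\gamma'\lambda_j,\Gamma,\kappa/\ell'_{ij}\},\qquad v_i=\sum_{h\in C}(1-a'_{ih})\pi_{hj}.
\]
The set $C$ is admissible in the definition of $\ell'_{ij}$, so $\pi_j(C)\le\ell'_{ij}+v_i$. Therefore $t_i\pi_j(C)\le\kappa+\Gamma v_i$, and $t_i\le\kappa/\pi_j(C)+\Lambda v_i$. In both cases user $j$ pays $C$ at most
\[
 \kappa+\Lambda\sum_{i,h\in C}(1-a'_{ih})\pi_{ij}\pi_{hj}.
\]
Summing over $j\in B$ and using $a'_{ii}=1$,
\begin{equation}\label{eq:new}
 F\le\kappa b+\Lambda\sum_{i,h\in C,\ i\ne h}(1-a'_{ih})c'_{ih}.
\end{equation}
If $a'_{ih}<1$, then $c'_{ih}\le\eps(u'_i+u'_h)$. The last sum is thus at most $2(k-1)\eps u'_C$. Substituting into \eqref{eq:gain} proves (b). \qed

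\subsection{Proof of Theorem \ref{thm:fraud}}

Owner $C$ could be honest after every signal. Apply Lemma \ref{lem:gain}(b), with $Q$ consisting of the real users and the fake users of the other owners. In equilibrium,
\[
 \delta\E|B_C|\le\E\big[R^{ov}_C(Q+B_C)-R^{ov}_C(Q)\big]\le(\kappa+\tau)\E|B_C|+\zeta\,\E u_C(P+B).
\]
The catalogues partition $N$, so $\sum_{C\in\cO}u_C(P+B)=|P|+|B|$. Summing over owners gives
\begin{equation}\label{eq:sum}
 (\delta-\kappa-\tau)\E|B|\le\zeta\big(\E|P|+\E|B|\big),
\end{equation}
which is the first claim.

From $P$ to $P+B$ the pool does not shrink, so the total decrease in payments is at most the total increase. By Lemma \ref{lem:gain}(a), applied to the artists whose payments rise, the total increase is at most $(\Gamma+\tau)|B|$. Hence $L\le L_0(P)+(\Gamma+\tau+\delta)|B|$, and the second claim follows. \qed

\subsection{Proof of Proposition \ref{prop:loss}}\label{apx:loss}

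Step 1 (Parameters): Take $\Gamma=\delta\lambda_0$, and take $\kappa\in(\beta,\delta)$ with $(1-\kappa/\delta)\beta\le\eta/2$. Then take $\eps$ so small that Theorem \ref{thm:fraud} applies and $(\Gamma+\tau+\delta)\theta\le\eta/2$.

All quantities below are computed at the real market $P$. Since $\gamma\ge r$ and $r\lambda_j\le\Gamma$, user $j$ pays artist $i$ at least $(\kappa/\delta)\pi_{ij}\min\{r\lambda_j,\delta/\ell_{ij}\}$. Therefore $L_0(P)\le(1-\kappa/\delta)\beta|P|+Z(P)$, where
\[
 Z(P)=\sum_{j\in P}\sum_i\pi_{ij}\big(r\lambda_j-\delta/\ell_{ij}\big)^+.
\]
By Theorem \ref{thm:fraud}, every equilibrium satisfies
\begin{equation}\label{eq:Z}
 \E L\le\eta\,\E|P|+\E Z(P).
\end{equation}

Step 2 (Few relevant catalogues): Let $K=\lceil\eps^{-2}\rceil$ and $A_i=\{h:a_{ih}>0\}$. Every $h\in A_i\setminus\{i\}$ has $c_{ih}>\eps^2u_i$. As $\sum_hc_{ih}=u_i$, there are fewer than $\eps^{-2}$ such artists, so $|A_i|\le K$. Let $\mathcal C_i$ be the family of sets $C\subseteq A_i$ with $i\in C$ and $|C|\le k$. It has at most $K^{k-1}$ members.

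If $\pi_{ij}>0$, some $C\in\mathcal C_i$ satisfies $\ell_{ij}\le\pi_j(C)$. For this set,
\[
 \pi_{ij}\big(r\lambda_j-\delta/\ell_{ij}\big)^+\le\frac{\pi_{ij}}{\pi_j(C)}\big(rw_j(C)-\delta\big)^+\le\big(rw_j(C)-\delta\big)^+.
\]
Put $G(C)=\sum_j(rw_j(C)-\delta)^+$, and let $C^i$ maximize $G$ over $\mathcal C_i$. Then $Z(P)\le K^{k-1}\sum_iG(C^i)$.

Step 3 (Coloring): Affinities are symmetric. So if $C^h$ meets $C^i$, then $h\in\bigcup_{l\in A_i}A_l$, a set of at most $K^2$ artists that contains $i$. Greedy coloring therefore splits $N$ into at most $K^2$ classes, within each of which the sets $C^i$ are pairwise disjoint.

Add singletons to complete the sets of one class to an ownership structure $\cO$. A user plays at most $\lambda_0$ catalogues, so
\[
 \sum_{C\in\cO}G(C)\le\lambda_0\sum_je_j(\cO)\le\lambda_0X(P).
\]
Summing over classes gives $Z(P)\le\lambda_0K^{k+1}X(P)$. Now apply \eqref{eq:Z}. \qed

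\subsection{Proof of Theorem \ref{thm:eq}}

Sufficiency follows from Proposition \ref{prop:loss} and \eqref{eq:sampleX}. Necessity follows from the lower bound, which we prove by a two-point comparison for each owner. We use $r$ and $Y$ as in Appendix \ref{apx:thm1}.

Let $\cO$ attain $X(P)$. Assign each user with $e_j(\cO)>0$ to one catalogue that attains $e_j(\cO)$. Call the set $J_C$ of users assigned to $C$ its \textit{club}. Then
\[
 X(P)=\sum_{C\in\cO}X_C,\qquad\text{where}\quad X_C=\sum_{j\in J_C}\big(rw_j(C)-\delta\big).
\]
Toss independent fair coins $\omega_C\in\{0,1\}$, and include the whole club $J_C$ in $\tP$ exactly when $\omega_C=1$. Include each remaining user independently with probability $1/2$. A club has at most $kd_{\max}\lambda_0m=o(m)$ members, so $\tP$ is a sample by Chebyshev's inequality. Owner $C$ observes only $\omega_C$. Equilibria exist by Lemma \ref{lem:exist}.

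Fix a rule and an equilibrium, and write $\E_0$ and $\E_1$ for expectations given $\omega_C=0$ and $\omega_C=1$. The purchases of other owners and the real users outside $J_C$ are jointly independent of $\omega_C$. When $\omega_C=0$, owner $C$ can buy a copy of $J_C$ and then also buy what he would buy at $\omega_C=1$. The observed market then has the same distribution as at $\omega_C=1$. This deviation is not profitable, so
\[
 \E_0R_C\ge\E_0R_C-\delta\E_0|B_C|\ge\E_1R_C-\delta|J_C|-\delta\E_1|B_C|.
\]
On the other hand, $\E_1Y_C-\E_0Y_C=r\sum_{j\in J_C}w_j(C)=X_C+\delta|J_C|$. Combining the two,
\[
 X_C\le\E_1[Y_C-R_C]+\E_0[R_C-Y_C]+\delta\E_1|B_C|\le2\E|R_C-Y_C|+2\delta\E|B_C|.
\]
Summing over $C$ and using \eqref{eq:sampleL} gives $X(P)\le4\E L+o(m)$. \qed

\subsection{Proofs of Theorem \ref{thm:zipf} and Corollary \ref{coro:gap}}

Step 1 (Laws of large numbers): The density of $z_i$ is $\nu(z)=\frac n{n-1}z^{-2}$, so $\E z_i=\frac n{n-1}\ln n$ and $\E z_i^2=n$. Put $x_i=z_i/\E z_i$. Then
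\[
 \frac1{2\ln n}\le x_i\le\frac n{\ln n},\qquad \E x_i^2\le\frac n{\ln^2n}.
\]
Fix a genre $t$, and write $s=s_t$ and $\Sigma=\sum_{i\in N_t}x_i$. By Chebyshev's inequality, $\Sigma/n\to1$ in probability.

Let $A\subseteq N_t$ with $|A|\le s$. Choosing the other members of a playlist one at a time shows that, when $\Sigma>sn/\ln n$,
\[
 \Big(\Sigma-\frac{sn}{\ln n}\Big)^{s-|A|}\le(s-|A|)!\sum_{S\supseteq A}\ \prod_{i\in S\setminus A}x_i\le\Sigma^{s-|A|}.
\]
Hence, uniformly in $A$,
\begin{equation}\label{eq:mu}
 \mu(A):=\sum_{S\supseteq A}\mu_S=(1+o_p(1))\,mf_t\frac{s!}{(s-|A|)!}\prod_{i\in A}\frac{x_i}n,
\end{equation}
where the sum is over the playlists of genre $t$, and $o_p(1)$ tends to zero in probability.

In particular, $\mu(\emptyset)/m\to f_t$ in probability. This variable is nonnegative with mean $f_t$, so it also converges in $L^1$. Given $z$, the number $m_t$ of users of genre $t$ is Poisson with mean $\mu(\emptyset)$. Thus $m_t/m\to f_t$ in $L^1$. It follows that the rate $r$, which is bounded by $\beta$, converges to $r^*$ in probability.

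Put $\delta_t=\delta\max\{1,s_t/k\}$. A user of genre $t$ has $\delta/\rho_j=\delta_t$. By Proposition \ref{prop:cap}, the capped rule has $L_0\le\sum_tm_t(r\lambda^t-\delta_t)^+$, and so $\limsup\E L_0/m\le D_k$.

Step 2 (Marginal payments): Let $R$ be fraud-proof. Let $\Delta_SR_i$ be the change in $R_i$ when one user with the playlist $S\subseteq N_t$ is added. Then
\[
 \sum_{i\in S}(\Delta_SR_i)^+\le\delta_t.
\]
For $s\le k$, this is fraud-proofness applied to the artists in $S$ who gain. For $s>k$, average that inequality over the subsets of $S$ of size $k$.

Since $0\le R_i\le\beta|P|$, the Poisson series for $\E[R_i\mid z]$ can be differentiated term by term. Its derivative in $\mu_S$ is $\E[\Delta_SR_i\mid z]$. Also $z_i\,\partial\mu_S/\partial z_i$ equals $\mu_S$ if $i\in S$, and zero otherwise. Therefore $g_i(y)=\E[R_i\mid z_i=y]$ is continuously differentiable, and
\[
 y\,g_i'(y)=\E\Big[\sum_{S\ni i}\mu_S\,\Delta_SR_i\ \Big|\ z_i=y\Big].
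\]
Taking positive parts and summing over the genre,
\begin{equation}\label{eq:marginal}
 \sum_{i\in N_t}\E\big[z_i\,g_i'(z_i)^+\big]\le\E\sum_S\mu_S\sum_{i\in S}(\Delta_SR_i)^+\le\delta_tf_tm.
\end{equation}

Step 3 (Average payments): Let $H_i(y)=\int_1^yg_i'(v)^+\,dv$. The Zipf distribution satisfies
\[
 \Pr(z_i>y)=\frac n{n-1}\Big(\frac1y-\frac1n\Big)\le\min\{y\nu(y),\,1/y\}.
\]
By Fubini's theorem,
\begin{equation}\label{eq:hardy}
 \E H_i(z_i)=\int_1^ng_i'(y)^+\Pr(z_i>y)\,dy\le\E\big[z_i\,g_i'(z_i)^+\big].
\end{equation}
Call $i$ \textit{popular} if $z_i>y_0=1+\ln n$. This has probability $p\le1/y_0$, so $p/(1-p)\le1/\ln n$. As $g_i\ge0$, some $y'\le y_0$ has $g_i(y')\le\E R_i/(1-p)$. For $y>y_0$ we have $g_i(y)\le g_i(y')+H_i(y)$. Therefore
\[
 \E\big[R_i\,\mathbf 1\{z_i>y_0\}\big]\le\frac{\E R_i}{\ln n}+\E H_i(z_i).
\]
By \eqref{eq:marginal} and \eqref{eq:hardy}, the popular artists of genre $t$ receive in expectation at most $\delta_tf_tm+\beta m/\ln n$.

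Under pro-rata, the genre receives $\E[rm_t\lambda^t]=(r^*f_t\lambda^t+o(1))m$. The expected streams of its unpopular artists are
\[
 mf_t\lambda^t\,\E\big[x_i\mathbf 1\{z_i\le y_0\}\big]=mf_t\lambda^t\frac{\ln y_0}{\ln n}=o(m),
\]
and each stream is paid at most $\beta$. So the popular artists of the genre lose in expectation at least $f_t(r^*\lambda^t-\delta_t)m-o(m)$, where the error does not depend on the rule. Summing over the genres with $r^*\lambda^t>\delta_t$ gives $\E L_0\ge D_km-o(m)$. This proves (a).

Step 4 (Overlaps are rare): By \eqref{eq:Z}, part (b) follows if $\E Z(P)\le D_1m+o(m)$. Call a user \textit{marked} if two distinct artists on her playlist have a positive affinity. An unmarked user of genre $t$ has $\ell_{ij}=1/s_t$ on her playlist, so she contributes $(r\lambda^t-\delta s_t)^+$ to $Z$. By Step 1, these contributions have an expected sum of at most $D_1m+o(m)$. A marked user contributes at most $\beta\lambda_0$. It remains to show that the expected number of marked users is $o(m)$.

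Fix a genre with $s\ge2$. Let $M_i$ count the users who play $i$, and $M_{ih}$ those who play both $i$ and $h$. Then $u_i=M_i/s$ and $c_{ih}=M_{ih}/s^2$. For $h\ne i$, a positive affinity implies $M_{ih}>\eps^2M_i$. So the number of marked users in the genre is at most
\[
 \eps^{-2}\sum_{i:\,M_i>0}\ \sum_{h\ne i}\frac{M_{ih}^2}{M_i}.
\]
Given $z$ and $M_i$, the variable $M_{ih}$ is binomial with $M_i$ trials and success probability $q_{ih}=\mu(\{i,h\})/\mu(\{i\})$. The conditional mean of $M_{ih}^2/M_i$ is thus at most $q_{ih}+M_iq_{ih}^2$. Moreover, $\sum_{h\ne i}q_{ih}=s-1$ and $\sum_iM_i=sm_t$. With $q^*=\max_{i\ne h}q_{ih}$, the expected number of marked users is at most
\[
 \eps^{-2}(s-1)\big(n+s\,\E[q^*m_t]\big).
\]
By \eqref{eq:mu}, $q^*\le(1+o_p(1))s/\ln n$. Since $q^*\le1$ and $m_t/m$ converges in $L^1$, we get $\E[q^*m_t]=o(m)$. Finally $n=o(m)$, which proves (b). \qed

\medskip
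\noindent\textit{Proof of Corollary \ref{coro:gap}}. Let genre 1 have $f_1=\beta/(k\delta)$, $s_1=k$ and $\lambda^1=k\lfloor\lambda_0/k\rfloor$. Let genre 2 have $f_2=1-f_1$ and $s_2=\lambda^2=1$. Then
\[
 r^*\lambda^1=\frac{\beta\lambda^1}{f_1\lambda^1+f_2}<k\delta,\qquad r^*\lambda^2\le\beta<\delta,
\]
so $D_1=0$. As $\lambda_0\to\infty$, we have $r^*\lambda^1\to k\delta$, and hence $D_k\to f_1(k-1)\delta=(1-1/k)\beta$. The expected pool is $\beta m$. Apply Theorem \ref{thm:zipf}, with $\eta\beta$ in place of $\eta$. \qed

\subsection{Proof of Proposition \ref{prop:lift}}

(a) We follow Appendix \ref{apx:gain}. The logarithm of a positive lift changes in absolute value by at most
\[
 \frac{b}{|Q|}+\frac{c'_{ih}-c_{ih}}{c_{ih}}+\frac{u'_i-u_i}{u_i}+\frac{u'_h-u_h}{u_h}.
\]
As $\sum_{i,h}c_{ih}=|Q|$, inequality \eqref{eq:slow} holds with 4 in place of 3. Hence \eqref{eq:gain}, \eqref{eq:new} and Lemma \ref{lem:gain}(a) hold with the new $\tau$, for sets $C$ of any size.

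Put $m=\E|P|$ and $m'=|P|+|B|$, and consider the purchase of owner $C$, so that $b=|B_C|\le\sigma m$. We may assume $m'>0$. If $a'_{ih}<1$, then $c'_{ih}\le\eps^{-2}u'_iu'_h/m'$. Combine \eqref{eq:new} with $F\le\Gamma b$, and bound a minimum by a geometric mean:
\[
 F\le\kappa b+\min\Big\{\Gamma b,\ \frac{\Lambda(u'_C)^2}{\eps^2m'}\Big\}\le\kappa b+\zeta u'_C\sqrt{m/m'}.
\]
The last terms add up over owners to $\zeta\sqrt{mm'}$. By Jensen's inequality and $m\le\E m'$, this has expectation at most $\zeta\E m'$. So \eqref{eq:sum} holds, and the rest of the proof of Theorem \ref{thm:fraud} is unchanged.

(b) Choose $\Gamma$ and $\kappa$ as in Appendix \ref{apx:loss}. Choose $\eps\le\min_tf_t$ with $\tau<(\delta-\kappa)/2$. Then choose $\sigma$ so small that part (a) applies and $(\Gamma+\tau+\delta)\theta\le\eta/2$. Inequality \eqref{eq:Z} follows as before.

Consider a genre with $s_t\ge2$. By \eqref{eq:mu}, $x_i\ge1/(2\ln n)$ and $m\ge n^3$, with probability tending to one all the Poisson variables $M_i$ and $M_{ih}$ have conditional means of at least a positive constant times $n/\ln^2n$. By the Chernoff bound and a union bound over these $O(n^2)$ variables, they all equal their conditional means up to a uniform factor $1+o_p(1)$. The lift of two distinct artists in the genre is therefore
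\[
 \frac{|P|\,M_{ih}}{M_iM_h}=(1+o_p(1))\frac{s_t-1}{s_tf_t},
\]
uniformly over pairs. All other lifts between distinct artists are zero. So with probability tending to one, every lift is below $\eps^{-1}$ and no user is marked. Since $Z(P)\le\beta|P|$ and $|P|/m$ converges in $L^1$, we obtain $\E Z(P)\le D_1m+o(m)$. This proves the upper bound.

If no set of artists ever profits from one fake user, then adding users one at a time shows that the rule is fraud-proof for $k=\max_ts_t$. The lower bound is Theorem \ref{thm:zipf}(a) for this $k$. \qed

\end{document}
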